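# Coulomb Particles: Finite-Time Matching and Escape to Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum mean discrepancy (MMD) with a Coulomb kernel is a natural objective for moving $N$ particles onto $N$ target points. It is known to have no spurious local minima and a null set of saddle points, but these facts do not determine where a descent method ends. In this work, (i) we prove that, in every dimension $h\ge2$, a gradient flow with position-dependent step sizes reaches a permutation of the targets in finite time from almost every initialization. In the plane the ordinary gradient flow does so too. After a small correction of the objective, the time is $O(N\log N)$ with high probability, uniformly in the dimension and the targets. We also show that (ii) the ordinary flow can fail in high dimension: for infinitely many $h$, all large $N$ and all targets, it sends particles to infinity from an open set of initializations.

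## 1 Introduction

MMD-based autoencoders are trained by moving encoded data points towards samples from a prior. Sansone, Ali and Sun [1] proposed the Coulomb kernel for this task. Their main theorem states that the empirical Coulomb MMD has only global extrema, that its saddle points form a Lebesgue null set, and that its minimizers are the permutations of the target sample. They conclude that local search can reach these permutations.

Three obstacles separate that theorem from its intended consequence. First, a null set of saddles may attract a set of positive measure. Second, the objective equals $-\infty$ as soon as one particle hits one target, so its value says nothing about the other particles. Third, particles may leave every bounded set. Later convergence results for Coulomb flows [5–8] concern targets with a density and do not cover this problem.

We make two contributions. The first replaces "the saddle points form a null set" by "the initializations that fail to reach a permutation in finite time form a null set". This holds for the exact objective of [1], without its assumption $N>h$. It holds for the ordinary gradient flow when $h=2$, and for a diagonally preconditioned flow in every dimension. A slightly corrected objective also admits an explicit bound on the time. The second contribution shows that the third obstacle is real, so the preconditioner cannot be dropped in general. In high dimension, particles can form a stable shell around the targets that expands forever, although the system is neutral and has no local minimum at finite energy.

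Section 2 contains the two results, Section 3 compares them with earlier work, and Section 4 concludes. The shell is constructed in the appendices.

## 2 Formulation and Theoretical Analysis

Let $S_h$ be the area of the unit sphere of $\mathbb R^h$. The Coulomb kernel and its field are

$$
k(x)=\begin{cases}-\frac1{2\pi}\log|x|,&h=2,\\[2pt] \frac{|x|^{2-h}}{(h-2)S_h},&h>2,\end{cases}
\qquad K(x)=-\nabla k(x)=\frac{x}{S_h|x|^h}.
$$

For targets $z_1,\dots,z_N$, the unbiased MMD estimate of [1] equals, up to an additive constant and a positive factor,

$$
q\sum_{i<l}k(x_i-x_l)-\sum_{i,j}k(x_i-z_j),\qquad q=\frac N{N-1}. \tag{1}
$$

We treat $q$ as a parameter. The value $q=1$ gives the plug-in estimate with its diagonal removed.

Since (1) is singular, descent needs a rule at the targets. A particle that reaches a target stays there and keeps repelling the others. The evolution thus splits into *stages*. In a stage with $n$ free particles there are $n$ vacant targets, and $z_j$ carries the net charge $c_j=-1$ if it is vacant and $c_j=q-1$ if it is occupied. The free particles have energy

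$$
U(x)=q\sum_{i<l}k(x_i-x_l)+\sum_{i=1}^n\sum_{j=1}^Nc_jk(x_i-z_j)+\kappa\sum_{i=1}^n\varphi(x_i)
$$

and move according to

$$
\dot x_i=v_i(x):=\frac{F_i(x)}{p(x_i)},\qquad F_i=-\nabla_{x_i}U. \tag{2}
$$

Here $p$ is smooth and positive on $\mathbb R^h$, and $p\equiv1$ gives the ordinary gradient flow. The objective (1) corresponds to $\kappa=0$. When $p$ is a probability density we also allow $\kappa>0$. The function $\varphi$ is then the Coulomb potential of $p$, defined by $-\nabla\varphi=K*p$. It is smooth and satisfies $-\Delta\varphi=p$.

The *singular subspaces* of a stage are the sets $\{x_i=x_l\}$ with $i\ne l$, and $\{x_i=z_j\}$ with $c_j\ne0$. Let $\Omega\subset(\mathbb R^h)^n$ be the complement of their union. Let $\Phi_tx$, $0\le t<\zeta(x)$, be the maximal solution of (2) in $\Omega$.

The stage *ends in the capture* $(i,j)$ if $\zeta<\infty$, the target $z_j$ is vacant, and $\Phi_tx$ converges as $t\uparrow\zeta$ to a point that lies on $\{x_i=z_j\}$ and on no other singular subspace. The remaining coordinates of the limit start the next stage. The flow *matches* if all $N$ stages end in a capture. Particle $i$ then stops at a finite time $\tau_i$, and the final configuration is a permutation of the targets.

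### 2.1 Convergence properties

**Theorem 1.** *Assume that*

1. *$h\ge2$, $N\ge2$, and the targets are distinct;*
2. *$q\ge1$, $\kappa\ge0$ and $q(N-1)+\kappa\le N$.*

*Then, from Lebesgue-almost every initial configuration, the flow either matches or reaches a stage whose trajectory is unbounded. Furthermore:*

*(a) If $p$ is a probability density, the flow matches from almost every initial configuration.*

*(b) If $h=2$, $p\equiv1$ and $\kappa=0$, the flow matches from almost every initial configuration.*

*(c) If $p$ is a probability density, $\kappa>0$, and the initial positions are independent with density $p$, then for every $s\ge0$*

$$
\Pr\Big\{\sum_{i=1}^N\tau_i\ge\frac2\kappa\Big(N\log\frac{N+1}{\kappa}+s\Big)\Big\}\le e^{-s}.
$$

*Proof.* Fix a stage. Let $\mu$ be the measure with density $\rho(x)=\prod_{i=1}^np(x_i)$, which has the same null sets as Lebesgue measure. For Borel $f\ge0$, put $I_f(x)=\int_0^{\zeta(x)}f(\Phi_tx)\,dt$.

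**Step 1: an occupation bound.** On $\Omega$ we have $\operatorname{div}_{x_i}F_i=\kappa p(x_i)$, so $\operatorname{div}(\rho v)=\kappa n\rho$. Liouville's formula gives

$$
\int_{\{\zeta>t\}}f(\Phi_tx)\,d\mu(x)\le e^{-\kappa nt}\int f\,d\mu. \tag{3}
$$

The equilibria form a null set. For $\kappa>0$, apply (3) to the indicator of a bounded set of equilibria. For $\kappa=0$, the field $F$ is real analytic and not identically zero on the connected set $\Omega$.

Up to a null set, $\Omega$ is therefore a countable union of compact sets $A$ without equilibria. The energy decreases along orbits, and on $A$ it does so at a rate of at least some $\delta_A>0$. Each orbit thus spends a total time of at most $T_A=(\max_AU-\min_AU)/\delta_A$ in $A$. Put $A_t=\Phi_t(A\cap\{\zeta>t\})$. Applying (3) to $f1_{A_t}$ and integrating in $t$, we get

$$
\int_AI_f\,d\mu\le\int f(y)\int_0^\infty1_{A_t}(y)\,dt\,d\mu(y)\le T_A\int f\,d\mu. \tag{4}
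$$

In particular, $I_f<\infty$ almost everywhere whenever $f\in L^1(\mu)$.

**Step 2: almost every bounded trajectory ends in a capture.** Consider the trajectories that stay in a fixed ball $B\subset(\mathbb R^h)^n$. The singular subspaces have codimension $h$, and $|v|$ grows at most like the distance to them raised to the power $1-h$. Hence $v\in L^s(B)$ for $s<h/(h-1)$. Taking $f=(1+|v|)1_B$ in (4) shows that almost all these trajectories have finite lifetime and finite length. They converge, and by maximality the limit lies on a singular subspace.

A nonempty intersection $M$ of two distinct singular subspaces has codimension $2h$. Thus $1/\operatorname{dist}(\cdot,M)\in L^{3h/2}(B)$. The exponent conjugate to $3h/2$ is less than $h/(h-1)$, so $1_B|v|/\operatorname{dist}(\cdot,M)$ is integrable. By (4), $\log\operatorname{dist}(\Phi_tx,M)$ has finite variation along almost all our trajectories. The limit therefore lies on exactly one singular subspace.

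If that subspace were $\{x_i=x_l\}$, then near the limit

$$
\frac d{dt}(x_i-x_l)=q\Big(\frac1{p(x_i)}+\frac1{p(x_l)}\Big)K(x_i-x_l)+O(1).
$$

The distance $|x_i-x_l|$ would be increasing and could not tend to zero. The same argument excludes $\{x_i=z_j\}$ with $c_j>0$. Only a capture remains.

**Step 3: passing to the next stage.** Let $E_{ij}$ be the set of points whose stage ends in the capture $(i,j)$. Write $x'$ for the coordinates other than $x_i$, write $X'(x)$ for their limit, and let $\mu'$ be the corresponding product measure (a unit mass if $n=1$). We claim that, for Borel $G\subset(0,\infty)\times(\mathbb R^h)^{n-1}$,

$$
\mu\{x\in E_{ij}:(\zeta(x),X'(x))\in G\}\le\int_Ge^{-\kappa nt}\,dt\,d\mu'. \tag{5}
$$

By outer regularity, we may assume that $G$ is open and that the right side is finite. Put

$$
g_\varepsilon(t,x)=\varepsilon^{-1}\,1[\varepsilon<|x_i-z_j|<2\varepsilon]\;|v_i(x)|\;1_G(t,x').
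$$

For $x$ in the set on the left of (5) and small $\varepsilon$, particle $i$ crosses this shell at times close to $\zeta$. Hence $\int_0^\zeta g_\varepsilon(t,\Phi_tx)\,dt\ge1$. By Fatou's lemma and (3), the left side of (5) is at most

$$
\liminf_{\varepsilon\to0}\int_Ge^{-\kappa nt}\Big(\frac1\varepsilon\int_{\varepsilon<|x_i-z_j|<2\varepsilon}|F_i|\,dx_i\Big)dt\,d\mu'.
$$

The expression in parentheses is uniformly bounded, because the integral of $|K|$ over any ball of radius $2\varepsilon$ is at most $2\varepsilon$. It tends to $1$ unless some coordinate of $x'$ equals $z_j$. Dominated convergence proves (5).

By (5), a null set of the next stage has a null preimage. There are finitely many stages, so Step 2 gives the first assertion of the theorem. For (a) and (b), it remains to show that almost every trajectory of each stage is bounded.

**Step 4: proof of (a).** For fixed $x'$ we have $F_i=(K*\varrho)(x_i)$, where

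$$
\varrho=q\sum_{l\ne i}\delta_{x_l}+\sum_jc_j\delta_{z_j}+\kappa p,\qquad \varrho(\mathbb R^h)=q(N-1)+\kappa-N\le0. \tag{6}
$$

Consequently $F_i\cdot x_i/|x_i|\le\int|K(x_i-y)-K(x_i)|\,d|\varrho|(y)$. Define

$$
f_R(x)=\frac{1[R<|x_i|<2R]}R\Big(v_i\cdot\frac{x_i}{|x_i|}\Big)_+,\qquad g(y)=\int_{1<|u|<2}|K(u-y)-K(u)|\,du.
$$

The function $g$ is bounded and tends to zero at the origin. Since $\mu'$ is a probability measure, scaling and dominated convergence give

$$
\int f_R\,d\mu\le\iint g(y/R)\,d|\varrho|(y)\,d\mu'(x')\longrightarrow0\qquad(R\to\infty).
$$

If $x_i$ is unbounded along a trajectory, then $I_{f_R}\ge1$ for all large $R$. By (4) and Fatou's lemma, this happens only on a null set.

**Step 5: proof of (b).** Choose a smooth $\psi\ge0$ on $\mathbb R^2$ that vanishes near the targets and equals $\frac25|x|^{5/2}$ outside a disc. Put $\xi=\nabla\psi$ and $\xi_0(x)=|x|^{1/2}x$, so that $\xi-\xi_0$ is Lipschitz. If $x\ne y$ and $r=|x|\ge s=|y|$, then $|x-y|\ge r-s$ gives

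$$
\begin{aligned}
\frac{(\xi_0(x)-\xi_0(y))\cdot(x-y)}{|x-y|^2}
&=\frac{\sqrt r+\sqrt s}2+\frac{(\sqrt r-\sqrt s)(r^2-s^2)}{2|x-y|^2}\\
&\le\sqrt r+\sqrt s-\frac{\sqrt{rs}}{\sqrt r+\sqrt s}\le\sqrt r+\sqrt s-\frac{\sqrt s}2.
\end{aligned}
$$

Moreover, $\xi(x)\cdot(x-z_j)/|x-z_j|^2=|x|^{1/2}+O(1)$ uniformly in $x$, and $\sum_jc_j\le-q(n-1)$ by (6). For $\Psi=\sum_i\psi(x_i)$, the attraction thus absorbs the terms $\sqrt r+\sqrt s$, leaving

$$
2\pi\,v\cdot\nabla\Psi\le C-\frac q2\sum_{i<l}\min(|x_i|,|x_l|)^{1/2}.
$$

The right side is negative whenever two particles lie outside a certain fixed disc. Therefore $f=(v\cdot\nabla\log(1+\Psi))_+$ vanishes unless at most one particle is outside that disc, and $f\le C/(1+\Psi)$. Since $5/2>2$, the function $f$ is integrable. By (4), $\log(1+\Psi)$ is bounded above along almost every trajectory.

**Step 6: proof of (c).** Let $\zeta_n$ be the duration of the stage with $n$ free particles, so that $\sum_i\tau_i=\sum_nn\zeta_n$. There are $(N!)^2$ possible sequences of captures. Applying (5) once per stage to each sequence, we obtain

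$$
\mathbb E\exp\Big(\frac\kappa2\sum_i\tau_i\Big)\le(N!)^2\prod_{n=1}^N\int_0^\infty e^{-\kappa nt/2}\,dt=N!\Big(\frac2\kappa\Big)^N\le\Big(\frac{N+1}\kappa\Big)^N.
$$

Markov's inequality finishes the proof. ∎

Parts (a) and (b) cover the objective of [1], for which $q(N-1)=N$. In (a), one may take $p$ to be the Gaussian prior. One may also take it constant on any prescribed ball, so that the flow is the ordinary one there, up to a change of time unit. The choice $q=\kappa=1$ replaces the omitted self-interaction of each particle by its interaction with $p$. For this choice, (c) bounds even the *sum* of the arrival times by $2N\log(N+1)+2s$, however close together or far away the targets are.

The condition $q(N-1)+\kappa\le N$ cannot be relaxed: otherwise, by (6), the last free particle is repelled once it is far away. Nor can "almost every" be replaced by "every". For two targets $\pm z$ and radial $p$, particles that start in $z^\perp$ stay there.

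The static part of the theorem of [1] can also be made quantitative. Every critical point is a strict saddle, with a curvature bound that does not involve the targets.

**Proposition 1.** *At any nonsingular configuration, and for any $i\ne l$, the Hessian of (1) has an eigenvalue at most $-\dfrac{2q(h-1)}{hS_h|x_i-x_l|^h}$.*

*Proof.* Write $x_i-x_l=re$ with $|e|=1$, and let $O=2ee^\top-I$. The diagonal blocks of the Hessian are traceless, and its $(i,l)$ block is $B=-q(hee^\top-I)/(S_hr^h)$. Evaluate the Hessian at $(u,Ou)/\sqrt2$, placed in the coordinates $i,l$, and average over an orthonormal basis of vectors $u$. The result is $\operatorname{tr}(BO)/h$, which is the stated value. ∎

### 2.2 Escape in high dimension

By Theorem 1, the ordinary gradient flow can fail on a set of positive measure only by escaping to infinity. The next theorem shows that it does.

**Theorem 2.** *There is an absolute constant $\nu_0$ with the following property. Assume that*

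1. *$h=2^\nu$ with $\nu\ge\nu_0$ odd, and $N\ge h^{3\nu}$;*
2. *the targets are distinct, and otherwise arbitrary;*
3. *$p\equiv1$, $\kappa=0$ and $1\le q\le N/(N-1)$.*

*Then there is a nonempty open set of initial configurations from which some particles are never captured and satisfy $|x_i(t)|\asymp t^{1/h}$ as $t\to\infty$.*

The proof rests on the following result, which is established in the appendices.

**Proposition 2.** *For $h$ as above, there are $m\le h^{3\nu}$ distinct unit vectors $Y=(Y_1,\dots,Y_m)$ with the following property. For every $Z\in[0,m]$ there is $\Lambda>0$ such that $Y$ is a critical point of*

$$
H(y)=\sum_{i<l}k(y_i-y_l)-Z\sum_ik(y_i)+\frac\Lambda2\sum_i|y_i|^2,
$$

*and $\nabla^2H(Y)$ is positive definite on the orthogonal complement of the infinitesimal rotations of $Y$.*

*Proof of Theorem 2.* Consider a stage with $m$ free particles. Apply Proposition 2 with

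$$
Z=-\frac1q\sum_jc_j=m-\frac{(q-1)N}q\in[m-1,m].
$$

Since $H$ is invariant under $O(h)$, the orbit $O(h)Y$ has a compact neighbourhood $\mathcal N$, free of singularities, such that $H\ge H(Y)+2\eta$ on $\partial\mathcal N$ for some $\eta>0$.

Put $L(t)=(L_0^h+hq\Lambda t)^{1/h}$ and $x(t)=L(t)y(t)$. By the homogeneity of $k$, equation (2) becomes $\dot y=-qL^{-h}\nabla H_L(y)$, where

$$
H_L(y)=\sum_{i<l}k(y_i-y_l)+\frac1q\sum_{i,j}c_jk(y_i-z_j/L)+\frac\Lambda2\sum_i|y_i|^2.
$$

For large $L$, we have $|H_L-H|\le C/L$ and $|\partial_LH_L|\le C/L^2$ on $\mathcal N$. As long as $y(t)\in\mathcal N$, it follows that $\frac d{dt}H_L(y)\le C\dot L/L^2$, and so

$$
H(y(t))\le H(y(0))+3C/L_0.
$$

Take $L_0$ large, with $3C/L_0<\eta$. If $y(0)$ lies in the open set $\mathcal T=\{y\in\operatorname{int}\mathcal N:H(y)<H(Y)+\eta\}$, then $y(t)$ never reaches $\partial\mathcal N$. Hence $|x_i(t)|\asymp L(t)$ for all $m$ particles.

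If $N>m$, start $m$ particles in a small ball around $L_0Y$ whose closure lies in $L_0\mathcal T$. Start the others with $|x_j-z_j|^h\in(2j\varepsilon,(2j+1)\varepsilon)$, for $j=1,\dots,N-m$. As $\varepsilon\to0$, they satisfy $\frac d{dt}|x_j-z_j|^h=-h/S_h+o(1)$ until capture. They are therefore captured at distinct times of order $\varepsilon$. Meanwhile the first group moves by $O(\varepsilon)$ and remains in $L_0\mathcal T$. ∎

The physical reason is that the Coulomb force has a very short range in high dimension. In our shell, neighbours are slightly closer to each other than to the centre, and this suffices for their repulsion to outweigh the attraction of all the targets. The difficulty lies in showing that the shell does not buckle.

## 3 Related Work

Coulomb kernels were introduced in unsupervised learning by Hochreiter and Obermayer [2] and were used for generative models in [3] and [1]. Panigrahy, Sachdeva and Zhang [4] study the same system of mobile and fixed charges. They use Earnshaw's theorem to exclude strict local minima. Their recovery guarantee is for a modified kernel and random targets, with one particle optimized at a time. Theorem 1 treats simultaneous motion and arbitrary targets, while Theorem 2 shows that Earnshaw's theorem alone cannot give convergence.

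Another line of work considers flows of measures. Boufadène and Vialard [5] exclude spurious local minima in the Wasserstein geometry, and prove exponential convergence on closed manifolds for positive Hölder densities. They also single out confinement as the difficulty in Euclidean space. Chizat, Colombo, Colombo and Fernández-Real [6] prove convergence on the torus for bounded densities, and Chodron de Courcel and Rosenzweig [7] develop the theory for general initial measures and bounded targets. Lee and Ghosal [8] obtain particle approximations that are uniform in time, for smooth positive targets on the torus. These convergence theorems do not apply to an empirical target, whose Coulomb energy is infinite.

For finitely many particles and other kernels, Rosenzweig, Slepčev and Wang [9] prove convergence to the critical set for energy kernels, and exhibit saddles. Logarajah, Knoblauch and Sharrock [10] exclude spurious local minima when the particle weights are optimized as well. Collisions of signed charges have been analysed in one dimension [11] and in the presence of noise [12]. We know of no earlier almost-everywhere matching theorem for (1) with $h\ge2$, and of no earlier example of escape from an open set.

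Several of our tools come from elsewhere. Step 2 follows the method of Saari [13] and Aizenman [14] for showing that measure-preserving flows avoid singularities. Bounding travel times by the volume expansion due to a background charge is an idea from gravitational allocation [15, 16], where one particle moves in a fixed field. Our shell is built from Gold's quadratic functions [17]. The idea that the lightest words of a polynomial code can imitate independent noise comes from the short code of Barak et al. [18].

## 4 Conclusions

We have proved (i) that preconditioned descent on the empirical Coulomb MMD reaches a permutation of the targets in finite time from almost every initialization, and (ii) that ordinary gradient flow has this property in the plane but loses it in infinitely many dimensions.

Some questions remain open. We have not computed $\nu_0$, and we do not know whether the ordinary flow matches almost everywhere for $h=3$. The explicit time bound requires $\kappa>0$. Finally, our results concern continuous-time descent on particle positions, and not on the parameters of an encoder.

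## A The shell and its nearest neighbours

In the appendices, $\nu$ is large and odd, all implied constants are absolute, and the notation is independent of Section 2.1. Let $\mathbb F$ be the field with $h=2^\nu$ elements, and identify $\mathbb R^h$ with $\mathbb R^{\mathbb F}$. Cubing is a bijection of $\mathbb F$. Put $e(a)=(-1)^{\operatorname{Tr}a}$ and $\omega(a,b)=a^2b+ab^2$.

Let $W$ be the space of affine functions $\mathbb F\to\mathbb F_2$, and define

$$
\mathcal P=\{a\mapsto\operatorname{Tr}(ta^3)+\ell(a):t\in\mathbb F,\ \ell\in W\},\qquad
\mathcal C=\operatorname{span}\{\ell P:\ell\in W,\ P\in\mathcal P\}.
$$

The polar form of $P\in\mathcal P$ is $\operatorname{Tr}(t\omega(a,b))$. All three spaces are invariant under $a\mapsto\lambda a+b$ for $\lambda\ne0$. The shell is

$$
Y_f=h^{-1/2}\big((-1)^{f(a)}\big)_{a\in\mathbb F},\qquad f\in\mathcal C.
$$

It has $m\le2^{(\nu+1)(2\nu+1)}\le h^{3\nu}$ points, and $|Y_f-Y_{f+g}|^2=4\operatorname{wt}(g)/h$, where $\operatorname{wt}$ is the Hamming weight.

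We use two published results.

- **Kasami–Tokura [19].** A nonzero Boolean function on $\mathbb F_2^\nu$ of degree at most three and weight less than $2^{\nu-2}$ is, in suitable affine coordinates, either $X_1(X_2X_3+\dots+X_{2j}X_{2j+1})$ or $X_1X_2X_3+X_4X_5X_6$.
- **Weil's bound (see [20]).** If $\phi\in\mathbb F(X)$ has bounded degree and a pole of odd order, possibly at infinity, then $\sum_ae(\phi(a))=O(\sqrt h)$, where the sum omits the poles.

**Lemma 1.** *Every nonzero $f\in\mathcal C$ of weight less than $h/4$ equals $\ell P$ for some nonconstant $\ell\in W$ and some $P\in\mathcal P$.*

*Proof.* The third difference of $f$ is an alternating trilinear form. It has a unique expansion $\sum T_{ijk}a^{2^i}b^{2^j}c^{2^k}$ with indices modulo $\nu$, and $T_{i+1,j+1,k+1}=T_{ijk}^2$. For the product of $\operatorname{Tr}(\lambda a)+\text{const}$ and a quadratic function with polar form $\sum B_{ij}a^{2^i}b^{2^j}$, we have

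$$
T_{ijk}=\lambda^{2^i}B_{jk}+\lambda^{2^j}B_{ik}+\lambda^{2^k}B_{ij}.
$$

Call two indices *distant* if their difference is not $0$ or $\pm1$. For elements of $\mathcal P$, the coefficient $B_{ij}$ vanishes at distant pairs. Hence, for $f\in\mathcal C$, $T_{ijk}=0$ whenever $i,j,k$ are pairwise distant.

Suppose that $f$ has the second normal form, with $X_j=\operatorname{Tr}(\lambda_ja)+\text{const}$. Then $T_{ijk}=\Theta(w_i,w_j,w_k)$, where $\Theta$ is a nonzero alternating form on $\mathbb F^6$ and $w_i=(\lambda_j^{2^i})_{j\le6}$. Since $\nu$ is odd, the $\lambda_j$ remain independent over $\mathbb F_4$. They cannot all be roots of a nonzero polynomial $\sum_{i=0}^5\gamma_iX^{4^i}$, so $w_0,w_2,\dots,w_{10}$ is a basis of $\mathbb F^6$. Thus $T$ is nonzero at a pairwise distant triple, a contradiction.

So $f=\ell Q$ with $Q$ quadratic, and after rescaling $\ell=\operatorname{Tr}+\text{const}$. The polar coefficients of $Q$ satisfy $B_{ij}+B_{jk}+B_{ik}=0$ on pairwise distant triples. Define $\gamma_i=B_{0k}+B_{ki}$, for any $k$ distant from $0$ and $i$. Two mutually distant choices of $k$ give the same value, and any two choices can be compared with a third, so $\gamma_i$ is well defined.

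The coefficients $B'_{ij}=B_{ij}+\gamma_i+\gamma_j$ vanish at distant pairs. Also, $B'_{i,i+1}=T_{i,i+1,k}$ for every $k$ distant from $i$ and $i+1$, so $B'_{i,i+1}=t^{2^i}$ for some $t$. Hence $B'$ is the form $\operatorname{Tr}(t\omega)$. It agrees with $B$ on $\ker\operatorname{Tr}\times\ker\operatorname{Tr}$, so $Q$ agrees on $\{\ell=1\}$ with an element of $\mathcal P$. ∎

We now find the lightest words. Let $V=\{\ell=1\}$ be an affine hyperplane with direction $V_0$. Whenever $V$ is fixed, we rescale so that $V_0=\ker\operatorname{Tr}$. For $t=0$, a nonzero product $\ell P$ has weight at least $h/4$. For $t=s^{-3}\ne0$, the identity

$$
\operatorname{Tr}(t\omega(a,b))=\operatorname{Tr}\big((t^2a^4+ta)b^2\big) \tag{7}
$$

shows that the polar form has radical $\{0,s\}$ on $\mathbb F$. Its radical on $V_0$ is

$$
R_t=\{r\in V_0:t^2r^4+tr\in\{0,1\}\}.
$$

Since $\dim V_0$ is even, $|R_t|=4$ if $s\in V_0$, and $|R_t|=1$ otherwise. Each $r\in V_0\setminus\{0\}$ belongs to $R_t$ for exactly three nonzero values of $t$, namely

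$$
t=r^{-3}\qquad\text{and}\qquad t=w^2r^{-3}\ \text{ with }\ w^2+w=r. \tag{8}
$$

Put $y_a=(-1)^{P(a)}$ for $a\in V$. Squaring the sum $\sum_Vy_a$ shows that it equals $\pm(|V||R_t|)^{1/2}$ if $y$ is $R_t$-invariant, and vanishes otherwise. By Lemma 1, the lightest words are those with $s\in V_0$ and $\sum_Vy_a=\sqrt{2h}$. Their weight is $w_*=h/4-\sqrt{h/2}$. The minimal distance $r_*$ in the shell and every other distance $r'$ thus satisfy

$$
r_*^2=1-\sqrt{8/h},\qquad r'^2\ge1-\sqrt{2/h}. \tag{9}
$$

A lightest word determines $V$ and $t$, because for $t\ne0$ the polar form has rank at least $\nu-3>2$ on $V_0$. Given $V$ and $t$, the admissible $y$ arise from one of them by multiplying by a character of $V_0/R_t$ and fixing the sign. A uniform lightest word is therefore obtained by choosing $V$, then $s\in V_0\setminus\{0\}$, then this character, all uniformly. With $\beta=\sqrt{8/h}$, and conditionally on $V$ and $t$,

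$$
\mathbb E\,y_ay_b=1[a+b\in R_t],\qquad\mathbb E\,y_a=\beta,\qquad\mathbb E\,y_ay_by_c=\beta\,e\big(t\omega(a+c,b+c)\big). \tag{10}
$$

The first identity is the orthogonality of characters. The other two follow in the same way, after multiplying by $1=(2h)^{-1/2}\sum_{d\in V}y_d$.

## B Averages over nearest neighbours

Let $\chi$ be a character of $\mathcal C$. Write $\chi(\ell P)=(-1)^{\psi_\ell(P)}$, where $\ell\mapsto\psi_\ell$ is a linear map $W\to\mathcal P^*$. We identify $(\epsilon,d,\gamma)\in\mathbb F_2\times\mathbb F^2$ with the functional

$$
c+\operatorname{Tr}(\lambda a+ta^3)\longmapsto\epsilon c+\operatorname{Tr}(\lambda d+t\gamma).
$$

Evaluation at $a$ is then $\iota_a=(1,a,a^3)$. For $a\ne b$, the sum $\iota_a+\iota_b$ determines $a+b$ and $ab$, and hence $\{a,b\}$. Since $\ell(\ell+1)=0$, the functional $\psi_\ell=(\epsilon,d,\gamma)$ has $d\in V$ if $\epsilon=1$, and $d\in V_0$ if $\epsilon=0$.

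For $u\in\mathbb R^{\mathbb F}$, put $\sigma_\ell=\sum_{a\in V}u_a$ and $\langle u,y\rangle=\sum_{a\in V}u_ay_a$. Let $\tilde u_\ell=u_a$ if $\psi_\ell=\iota_a$, and $\tilde u_\ell=0$ if $\psi_\ell$ is not an evaluation.

**Lemma 2.** *Evaluate $\chi$ at a uniform lightest word, conditioned on $V=\{\ell=1\}$. Then, for $a\in V$,*

$$
\begin{aligned}
\mathbb E\,\chi&=1[\psi_\ell=0]+O(h^{-1/2}),\\
\mathbb E\,\chi y_a&=1[\psi_\ell=\iota_a]+O(h^{-1/2}),\\
\mathbb E\,\chi\langle u,y\rangle&=\tilde u_\ell+O(h^{-1/2})(|u|+|\sigma_\ell|),\\
\mathbb E\,\chi\langle u,y\rangle^2&=\sum_{a,b\in V}u_au_b\,1[\psi_\ell=\iota_a+\iota_b]+O(h^{-1/8})(|u|^2+\sigma_\ell^2).
\end{aligned}
$$

*Proof.* Let $G(c)=\sum_{s\ne0}e(s+cs^{-3})$, which is $O(\sqrt h)$ by Weil's bound. Averaging over $s\in V_0\setminus\{0\}$ gives

$$
\theta(c):=\mathbb E\,e(tc)=\frac{h1[c=0]-1+G(c)}{h-2}=1[c=0]+O(h^{-1/2}). \tag{11}
$$

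**Case $\psi_\ell=0$.** Here $\chi=1$. By (8) and (10), $\mathbb E\,y_a=\beta$, and $\mathbb E\,y_ay_b=6/(h-2)$ for $a\ne b$. All four estimates follow.

**Case $\epsilon=0$, $\psi_\ell\ne0$.** For every $a\in V$ we have $\chi=y_ay_{a+d}\,e(tc_a)$, where $c_a=\gamma+a^3+(a+d)^3$. This coefficient vanishes exactly when $\psi_\ell=\iota_a+\iota_{a+d}$, which happens for at most two $a$. By (10),

$$
\mathbb E\,\chi=\mathbb E\,e(tc_a)1[d\in R_t],\qquad\mathbb E\,\chi y_a=\beta\theta(c_a),\qquad\mathbb E\,\chi y_ay_b=\mathbb E\,e(tc_a)1[a+b+d\in R_t].
$$

The first three estimates follow from (8) and (11). In the fourth, the entries with $b=a+d$ equal $\theta(c_a)$. They give the main term, with error $O(h^{-1/2})|u|^2$. By (8), the other entries are

$$
\frac1{h-2}\sum_{w:\,w^2+w=a+b+d}\big[e(c_a\phi_1(w))+2e(c_a\phi_2(w))\big],
$$

where $\phi_1(w)=(w^2+w)^{-3}$ and $\phi_2(w)=w^2\phi_1(w)$.

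Fix $a_0\in V$ and use the two-to-one parametrizations $a=a_0+\alpha^2+\alpha$ and $b=a_0+d+\alpha'^2+\alpha'$. It suffices to bound the operator norms of the two matrices $e(c_{a(\alpha)}\phi_j(\alpha+\alpha'))$, with zero entries at the poles. At most four rows have $c_a=0$, and they contribute $O(\sqrt h)$. Take two other rows $\alpha_1,\alpha_2$ with $\alpha_1+\alpha_2\notin\{0,1\}$. Their inner product is an exponential sum with a pole of order three at $\alpha_1+1$, so it is $O(\sqrt h)$. The Gram matrix of these rows therefore has absolute row sums $O(h^{3/2})$, and both norms are $O(h^{3/4})$. The resulting error is $O(h^{-1/4})|u|^2$.

**Case $\epsilon=1$.** Here $\chi=y_d\,e(tc)$ with $c=\gamma+d^3$, so $\mathbb E\,\chi=\beta\theta(c)$. Also, $\mathbb E\,\chi y_a$ equals $\theta(c)$ for $a=d$ and is $O(1/h)$ otherwise. This gives the first three estimates.

After shifting the indices by $d$, the matrix $\mathbb E\,\chi y_ay_b$ becomes $\beta\theta(c+\omega(a,b))$. We split it according to (11). In the matrix $1[\omega(a,b)=c]$, row and column $0$ are constant, and the rest has at most two nonzero entries per row and column. So the first two terms of (11) contribute $O(\beta)(|u|^2+\sigma_\ell^2)$. For the third term, it suffices to show that

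$$
M_{ab}=G(c+\omega(a,b)),\quad a,b\in\mathbb F,\qquad\text{satisfies}\qquad\|M\|=O(h^{11/8}).
$$

Row $a=0$ has norm $O(h)$, and we delete it. Expanding $G$ and using (7), we get

$$
\operatorname{tr}\big((MM^\top)^2\big)=h^2\sum_{\mathcal X}e\Big(\sum_{i=1}^4s_i+c\sum_{i=1}^4s_i^{-3}\Big).
$$

Here $\mathcal X$ is the set of $(a,a',s_1,\dots,s_4)\in(\mathbb F^*)^6$ such that both $(s_1,s_2)$ and $(s_3,s_4)$ solve

$$
a^4s^{-6}+as^{-3}=a'^4s'^{-6}+a's'^{-3}. \tag{12}
$$

Given $a,a',s$, there are at most two solutions $s'$. Hence $|\mathcal X|\le4h^4$.

The set $\mathcal X$ is invariant under multiplying all six coordinates by $\lambda\in\mathbb F^*$. Averaging over $\lambda$ and applying Weil's bound, we see that the tuples with $\sum s_i\ne0$ contribute $O(h^{7/2})$ to the sum.

To count the tuples with $\sum s_i=0$, choose $a,a',s_1,s_2$ in $O(h^3)$ ways. Then $s_3$ solves (12) with $s'=s+s_1+s_2$. Comparing poles shows that this is a nontrivial equation of bounded degree, unless $s_1=s_2$ and $a=a'$. That exception accounts for at most $h^3$ tuples, so there are $O(h^3)$ in total. Therefore $\|M\|^4=O(h^{11/2})$. ∎

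## C Stability of the shell

For a character $\chi$, let $\rho$ be the rank of $\ell\mapsto\psi_\ell$. With $\ell$ now uniform on all of $W$, define a symmetric matrix $\Gamma$ with zero diagonal, and a quadratic form, by

$$
\Gamma_{ab}=2^\rho\Pr\{\psi_\ell=\iota_a+\iota_b,\ \ell(a)=\ell(b)=1\}\in[0,1]\qquad(a\ne b),
$$

$$
Q_\chi(u)=\mathbb E(\sigma_\ell-\tilde u_\ell)^2+2^{-\rho}\big(|u|^2+u^\top\Gamma u\big).
$$

Put $\|u\|_*^2=|u|^2+(\sum_au_a)^2=4\,\mathbb E\,\sigma_\ell^2$. For $a\ne b$, let $\chi_{ab}(f)=(-1)^{f(a)+f(b)}$.

**Lemma 3.** *There is an absolute $c_0>0$ such that $Q_\chi(u)\ge c_0\|u\|_*^2$ for all $\chi$ and $u$, provided that $u_a=u_b$ whenever $\chi=\chi_{ab}$.*

*Proof.* Normalize $\|u\|_*=1$. Let $D$ be the set of $a$ such that $\iota_a$ lies in the image of $\psi$. Let $x\in[0,1]$ be the Euclidean norm of $u$ restricted to $D$. Then $\mathbb E\,\tilde u_\ell^2=2^{-\rho}x^2$, so

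$$
\mathbb E(\sigma_\ell-\tilde u_\ell)^2\ge\big(\tfrac12-2^{-\rho/2}x\big)^2.
$$

Regard $\Gamma$ as a weighted graph with $E$ edges. No edge joins $D$ to its complement. Distinct edges give distinct nonzero elements of the image of $\psi$ with $\epsilon=0$. Hence $E\le2^\rho-1$, and $E\le2^{\rho-1}-1$ if $D\ne\emptyset$. By Perron–Frobenius, $2\lambda_{\min}(\Gamma)^2\le\operatorname{tr}\Gamma^2\le2E$, so $\lambda_{\min}(\Gamma)\ge-\sqrt E$.

If $D=\emptyset$, these bounds give

$$
Q_\chi(u)\ge\frac14-\sup_{X\ge0}\frac{\sqrt X-1}{X+1}=\frac14-\frac{\sqrt2-1}2>0.
$$

If $D\ne\emptyset$ and $\rho\ge5$, they give

$$
Q_\chi(u)\ge\big(\tfrac12-2^{-\rho/2}\big)^2-\big(2^{-(\rho+1)/2}-2^{-\rho}\big)\ge\big(\tfrac12-32^{-1/2}\big)^2-\tfrac3{32}>0.01.
$$

Suppose now that $D\ne\emptyset$ and $\rho\le4$. Any five or fewer distinct $\iota_a$ are linearly independent, since a relation has an even number of terms and pair sums are distinct. Thus $|D|\le\rho$.

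For $a\in D$, choose $\ell_a$ with $\psi_{\ell_a}=\iota_a$. Computing $\chi(\ell\ell_a)$ in two ways gives

$$
\ell(a)=\psi_\ell(\ell_a)\qquad\text{for all }\ell\in W. \tag{13}
$$

So $g_{ab}=\ell_a(b)$ is symmetric on $D$, with $g_{aa}=1$, and $\Gamma_{ab}=1[g_{ab}=0]$ there. In particular, $\Gamma$ is an unweighted graph on $D$.

If $|D|=\rho$, the $\ell_a$ span $W$ modulo $\ker\psi$. By (13), equal rows $a,b$ of $g$ would give $\ell(a)=\ell(b)$ for all $\ell$, forcing $a=b$. Hence no two nonadjacent vertices of $D$ have the same neighbours. This excludes the three-vertex path when $\rho=3$ and the four-cycle when $\rho=4$. Every other graph on at most three vertices has least eigenvalue at least $-1$. Every other graph on at most four vertices has least eigenvalue at least $-\sqrt3$.

If $\rho=2$ and $D=\{a,b\}$ is an edge, then (13) gives $\psi_\ell=\ell(a)\iota_a+\ell(b)\iota_b$, that is, $\chi=\chi_{ab}$. By assumption $u_a=u_b$, so this edge contributes a nonnegative term.

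Let $-\lambda_1$ and $-\lambda_2$ be the resulting lower bounds for the Rayleigh quotients of $\Gamma$ at the restrictions of $u$ to $D$ and to its complement. Then

$$
2^\rho Q_\chi(u)\ge(2^{\rho/2-1}-x)^2+(1-\lambda_1)x^2-(\lambda_2-1)_+(1-x^2).
$$

The four cases are as follows, where for $\rho=3$ we use $1-x^2\le(\sqrt2-x)^2$.

| $\rho$ | $\lambda_1$ | $\lambda_2$ | lower bound for $2^\rho Q_\chi(u)$ |
|---|---|---|---|
| 1 | $0$ | $0$ | $(2^{-1/2}-x)^2+x^2$ |
| 2 | $0$ | $1$ | $(1-x)^2+x^2$ |
| 3 | $1$ | $\sqrt3$ | $(2-\sqrt3)(\sqrt2-x)^2$ |
| 4 | $\sqrt3$ | $\sqrt7$ | $(1-x)\big[4-(\sqrt7-1)(1+x)\big]+(2-\sqrt3)x^2$ |

Each bound is continuous and positive on $[0,1]$. ∎

*Proof of Proposition 2.* Translations of $\mathbb F$ preserve the shell, fix $Y_0$, and permute the coordinates transitively. The Coulomb force on $Y_0$ is therefore radial. The sign changes $(-1)^f$ act transitively on the shell. Hence $Y$ is critical for $H$ when

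$$
S_h\Lambda=\frac12\sum_{f\ne0}|Y_0-Y_f|^{2-h}-Z.
$$

Let $J$ be the number of lightest words, and put $A=Jr_*^{-h}/S_h$. Recall that

$$
\nabla^2k(x)=\frac{h\,xx^\top/|x|^2-I}{S_h|x|^h}.
$$

By (9), the central charge and the pairs that are not nearest neighbours contribute at most $O(hm\,e^{-\sqrt{h/2}})A=o(A)$, both to $\Lambda$ and to the operator norm of the Hessian. In particular, $\Lambda=(\frac12+o(1))A>0$.

The symmetry under sign changes splits the Hessian into orthogonal blocks, one for each character $\chi$ of $\mathcal C$. The block of $\chi$ consists of the displacements

$$
v_f(a)=\chi(f)(-1)^{f(a)}u_a,\qquad u\in\mathbb R^{\mathbb F}.
$$

The infinitesimal rotation in the coordinate plane $(a,b)$ lies in the block of $\chi_{ab}$, with $u_a=1$, $u_b=-1$ and all other entries zero. Every block component of a vector orthogonal to the rotations thus satisfies the condition of Lemma 3.

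Let $g$ be a uniform lightest word. Summing over nearest-neighbour pairs gives

$$
\frac{\nabla^2H(Y)[v,v]}{mA}
=\mathbb E\Big[\frac h{w_*}(1+\chi(g))\Big(\sum_{g(a)=1}u_a\Big)^2+\chi(g)\sum_a(-1)^{g(a)}u_a^2\Big]-\Big(\frac12+o(1)\Big)|u|^2.
$$

We have $h/w_*\ge4$, together with

$$
2\sum_{g(a)=1}u_a=\sigma_\ell-\langle u,y\rangle,\qquad
\sum_a(-1)^{g(a)}u_a^2=\sum_{a\notin V}u_a^2+\sum_{a\in V}y_au_a^2.
$$

Apply Lemma 2 to $\chi$ and to the trivial character. The latter produces the term $\mathbb E\sum_{a\in V}u_a^2=|u|^2/2$, which cancels $-|u|^2/2$. The normalized Hessian is thus at least

$$
\mathbb E\Big[(\sigma_\ell-\tilde u_\ell)^2+1[\psi_\ell=0](\sigma_\ell^2+|u|^2)+\sum_{\substack{a,b\in V\\a\ne b}}u_au_b1[\psi_\ell=\iota_a+\iota_b]\Big]-o(1)\|u\|_*^2.
$$

This average is over nonconstant $\ell$. Its integrand is $O(\sigma_\ell^2+|u|^2)$, so including the two constant functions changes it by $O(1/h)\|u\|_*^2$. Since $\Pr\{\psi_\ell=0\}=2^{-\rho}$, Lemma 3 yields

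$$
\frac{\nabla^2H(Y)[v,v]}{mA}\ge Q_\chi(u)-o(1)\|u\|_*^2\ge(c_0-o(1))\|u\|_*^2.
$$

All errors are uniform in $\chi$, $u$ and $Z\in[0,m]$. For large $\nu$, the Hessian is therefore positive definite on the orthogonal complement of the rotations. ∎
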